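# Polytope Deconvolution: A Second-Order Stein Operator for Sparse Constraint Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplices and parallelepipeds can be learned efficiently from noisy uniform samples, but the known methods rely on hidden independent components. We give a polynomial-time algorithm for a much larger class of polytopes. It consists of the unknown affine images of well-conditioned systems of linear inequalities in which each variable occurs at most $k$ times, for fixed $k$. The class includes Birkhoff polytopes, column-sparse packing polytopes, and all $d$-dimensional polytopes with $d+O(1)$ facets. No separation between facets is assumed. Using a second-order Stein operator, we prove that moments of order at most $6k-3$ determine such a polytope in every dimension, and that this inverse problem can be solved stably and efficiently. For any known additive noise of relative level $\sigma$, the resulting learner uses $\sigma^{12k}(d/\varepsilon)^{O(k^2)}$ samples and operations when the facet count and condition number are polynomial in $d$. We extend it to Gaussian noise of unknown variance. We also show that $(\sigma d/\varepsilon)^{\Omega(k)}$ samples are necessary, so the sample complexity is bounded by a fixed polynomial exactly when $k$ is bounded.

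## 1 Introduction

Recovering a polytope from uniformly random points is a basic problem in unsupervised learning, with connections to source separation and spectral unmixing. Frieze, Jerrum and Kannan (1996) solved it for parallelepipeds and asked which other convex bodies can be learned efficiently. Anderson, Goyal and Rademacher (2013) solved it for simplices. Both algorithms use low-order moments, which remain estimable when the points are observed with additive noise.

However, these methods depend on a reduction to independent component analysis (ICA) or on the tensor structure behind it. Other polytopes lack this structure, and noise hides their boundary. General moment-based reconstructions need moments whose order grows with the dimension (Gravin et al., 2012; Lasserre and Putinar, 2015). As Anderson et al. point out, it is unclear how to estimate such moments accurately enough from polynomially many samples. This leaves a natural question: *can high-dimensional polytopes without independent components be recovered from noisy samples in polynomial time?* To our knowledge, even a polynomial sample bound was unknown for polytopes with $d+2$ facets.

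We answer the question for polytopes with sparse constraints in an unknown basis. Suppose that a direction $u$ is parallel to all but $k$ facets, and let $w$ be the product of the affine functions defining those facets. The vector field $w^2u$ has degree $2k$ and satisfies a family of Stein identities with no boundary term. These identities are linear in the field, so we can solve them without knowing $u$ or $w$. Our main technical result is a converse: every approximate solution is nearly tangent to every facet of non-negligible weight. The facets then appear as the places where the solutions fail to span $\mathbb R^d$.

We prove the following results.

1. Moments of order at most $6k-3$, known to inverse-polynomial accuracy, suffice to reconstruct a sparse polytope in polynomial time (Theorem 6.1). The order is optimal up to a constant factor.
2. Sparse polytopes are learnable in polynomial time under any known additive noise with finitely many bounded moments, even if the noise is polynomially larger than the signal (Theorem 6.3).
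3. Polynomial-time learning remains possible under Gaussian noise of unknown variance (Theorem 6.4).
4. The exponents of the dimension, the accuracy and the noise level must all grow at least linearly in $k$, regardless of computation (Theorem 6.5).

Section 2 reviews earlier work, Section 3 gives background, and Section 4 fixes the assumptions. Section 5 constructs the operator and the algorithm, and Section 6 states the guarantees. Proofs are in Appendices A and B.

## 2 Related Work

Our results connect three lines of research.

### 2.1 Learning Polytopes

General convex bodies require $2^{\Omega(\sqrt d)}$ noiseless samples, while polynomially many suffice for polytopes with polynomially many facets (Goyal and Rademacher, 2009). Patel and Vempala (2026) learn such polytopes in time $2^{\tilde O(\sqrt d)}$ from labeled examples under an inverse-polynomial margin condition. These results do not cover additive noise.

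With noise, Arora et al. (2012) solve ICA, and hence the parallelepiped case, even when the Gaussian noise has an arbitrary unknown covariance. Third-moment methods apply to simplices (Anandkumar et al., 2014), and Saberi et al. (2023) study the sample complexity of noisy simplices. For general convex supports, Gaussian noise forces logarithmic rates (Brunel, Klusowski and Yang, 2021). We obtain polynomial rates for a class whose constraint pattern can encode an arbitrary unknown graph.

### 2.2 Reconstruction from Moments

Gravin et al. (2012) reconstruct a polytope with $V$ vertices from directional moments of order $O(dV)$. Like them, we recover one-dimensional projections and then match them, although we project facet normals rather than vertices. Lasserre and Putinar (2015) use Stokes' theorem to recover a polynomial that vanishes on the boundary of a domain, from moments of order proportional to its degree. For a polytope that degree is the number of facets, which exceeds $d$. Replacing the scalar polynomial by vector fields is what makes our moment order independent of $d$.

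### 2.3 Stein Identities on Bounded Domains

Boundary terms in Stein identities are commonly removed by multiplying test functions by a factor that vanishes on a known boundary (Oates et al., 2019). Aich and Aich (2025) use this device on the cube, where the $j$th component of a field need only vanish on the two faces crossed by the $j$th axis. Lemma 5.2 uses the same cancellation.

Vári-Kakas and Wiedmer (2026) treat a constant-degree boundary polynomial as an unknown in a system of Stein identities, in order to estimate the parameters of a truncated Gaussian. We share their technique of testing a solution against a multiple of itself to produce a square. Their algorithm does not recover the set. Polynomial fields tangent to a hypersurface are classical (Saito, 1980), and our scan for facets resembles the MUSIC method (Schmidt, 1986).

## 3 Background: Polytopes and Stein's Identity

Let $B$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$. Let $U$ be uniform on a full-dimensional polytope $K$.

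### 3.1 Cone Measure

If the origin is interior to $K$, write
$$K=\{x:\ell_j(x)\ge0\text{ for all }j\},\qquad \ell_j(x)=1-\alpha_j\cdot x,$$
with one index for each facet $F_j$. The *cone measure* $\nu$ is the law of the radial projection of $U$ onto $\partial K$. We put $p_j=\nu(F_j)$. On $F_j$, the measure $\nu$ is surface measure divided by $d|\alpha_j|\operatorname{vol}K$. The divergence theorem therefore gives, for polynomial fields $\Phi$ and polynomials $f$,
$$\mathbb E[\operatorname{div}\Phi(U)]=d\sum_j\int_{F_j}\alpha_j\cdot\Phi\,d\nu,\qquad 
\mathbb E[\partial_uf(U)]=d\sum_j(\alpha_j\cdot u)\int_{F_j}f\,d\nu. \tag{1}$$

### 3.2 Facts from Convex Geometry

**F1** (Kannan, Lovász and Simonovits, 1995; Schneider, 2014). If $\mathbb EU=0$, then $-K\subseteq dK$. If also $\operatorname{Cov}U=I$, then $B\subseteq K\subseteq(d+1)B$.

**F2** (Minkowski's first inequality; Schneider, 2014). For every convex body $K'$,
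$$\Big(\frac{\operatorname{vol}K'}{\operatorname{vol}K}\Big)^{1/d}\le\sum_jp_j\max_{x\in K'}\alpha_j\cdot x.$$

**F3** (Remez inequality; Brudnyi and Ganzburg, 1973). If $E\subseteq K$ has positive volume and $P$ is a polynomial of degree at most $n$, then
$$\sup_K|P|\le\Big(\frac{4d\operatorname{vol}K}{\operatorname{vol}E}\Big)^n\sup_E|P|.$$

## 4 Standing Assumptions and Notation

**Sparsity.** A vector $u$ *crosses* a facet if it is not parallel to it. Let $C(u)$ be the set of indices of the facets crossed by $u$.

**Definition 4.1 (Sparse polytope).** $K$ is *$(k,\kappa)$-sparse* if for every $a\ne0$ there is $u\in K-K$ such that
$$|C(u)|\le k\qquad\text{and}\qquad a\cdot u\ge\kappa^{-1}\max_{v\in K-K}a\cdot v.$$

This definition is affine invariant. It holds for some finite $\kappa$ exactly when, in some basis, each variable occurs in at most $k$ facet inequalities. The number $\kappa\ge1$ measures how well the sparse directions span the space.

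**Assumption 4.2 (Observation model).** We observe independent copies of $X=U+Z$, where $Z$ is independent of $U$. Put $D=6k-3$.

- **A1 (Polytope).** $K$ is $(k,\kappa)$-sparse and has at most $m$ facets. The learner knows $k,\kappa,m$ and nothing else about $K$. Without loss of generality $2\le k\le m$.
- **A2 (Noise level).** For a known $\sigma\ge1$ and all $a$, we have $\mathbb E|a\cdot Z|^{2D}\le\sigma^{2D}\operatorname{Var}(a\cdot U)^D$.
- **A3 (Noise moments).** The moments of $Z$ of order at most $D$ are known.

Given $\varepsilon,\delta\in(0,1)$, the goal is to output, with probability at least $1-\delta$, a polytope $\widehat K$ such that
$$\operatorname{vol}(\widehat K\,\triangle\,K)\le\varepsilon\operatorname{vol}K. \tag{2}$$
This also bounds the total variation distance between the two uniform laws by $\varepsilon$. Running time counts real arithmetic operations, comparisons, square roots and standard Gaussian draws.

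**Parameters.** We fix
$$R=14d,\qquad L=\Big\lceil\Big(\frac{10^5m^4\kappa}{\varepsilon\delta}\Big)^4\Big\rceil,\qquad \eta=L^{-80k^2},\qquad \Delta=L^{-84k^2},\qquad \zeta=\frac{\varepsilon}{200d^2R}.$$
We say that $K$ is in *normal position* if $B\subseteq K\subseteq RB$. In that case $1/R\le|\alpha_j|\le1$. A facet is *heavy* if $p_j\ge1/L$, and *light* otherwise.

**Polynomials.** We write $|p|$ and $|p|_1$ for the Euclidean and $\ell_1$ norms of the monomial coefficients of $p$. They satisfy $|pq|\le|p|_1|q|$. Polynomial vector fields are identified with their coefficient vectors, and $\mathcal G$ is the space of fields of degree at most $2k$. For a polynomial or field of nominal degree $n$, its homogenization is $p^h(z,\xi)=z^np(\xi/z)$.

## 5 The Second-Order Stein Operator

In Sections 5.1 and 5.2, $K$ satisfies A1 and is in normal position.

### 5.1 From Stein Identities to a Facet Detector

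**Definition 5.1 (Stein matrix).** The linear map $S$ on $\mathcal G$ is
$$Sg=\Big(\mathbb E\big[\partial_b\operatorname{div}(x^\beta g)(U)\big]\Big)_{1\le b\le d,\ |\beta|\le4k-1}.$$

Each entry of $S$ is an integer multiple of a moment of order at most $D$. The outer derivative is the essential feature. Taking it along a sparse direction confines the boundary terms in (1) to at most $k$ facets, whatever the field $g$ is.

**Lemma 5.2 (Exact solutions).** *If a polynomial $w$ vanishes on every facet crossed by $u$, and $\deg w\le k$, then $S(w^2u)=0$.*

The proof is in Appendix A.2.

Let $\widehat S$ be any matrix with $\|\widehat S-S\|_{\rm op}\le\eta$. We do not assume that $S$ has a spectral gap. Instead we work with the ellipsoid of approximate solutions
$$\mathcal E=\{g\in\mathcal G:g^\top Qg\le1\},\qquad Q=I+\eta^{-2}\widehat S^\top\widehat S.$$

**Definition 5.3 (Facet detector).** For $z\in\mathbb R$ and $\xi\in\mathbb R^d$, let
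$$\varphi(z,\xi)=\min_{|a|=1}\ \max_{g\in\mathcal E}\ |a\cdot g^h(z,\xi)|.$$

If $V$ is the matrix of $g\mapsto g^h(z,\xi)$, then $\varphi(z,\xi)^2=\lambda_{\min}(VQ^{-1}V^\top)$. Comparing $\varphi$ with a threshold is thus a test of positive definiteness. The exact solutions keep the detector large away from the facet hyperplanes.

**Proposition 5.4 (No false detections).** *If $|z-\alpha_j\cdot\xi|\ge1/L$ for all $j$, then $\varphi(z,\xi)>L^{-5k}$.*

The proof is in Appendix A.2. The converse is the main technical result.

**Theorem 5.5 (Heavy facets are detected).** *If $F_i$ is heavy and $|\xi|\le L$, then $\varphi(\alpha_i\cdot\xi,\xi)\le\frac14L^{-5k}$.*

The proof is in Appendix A.3. It allows other facets to be arbitrarily close to $F_i$.

### 5.2 The Reconstruction Algorithm

For $|\xi|\le L$, define the list
$$T(\xi)=\{z\in L^{-9k}\mathbb Z\cap[-L,L]:\ \varphi(z,\xi)\le L^{-5k}\}.$$

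**Algorithm 1.** The input consists of estimates of the moments of $U$ of order at most $D$.

1. Form $\widehat S$ from the estimates.
2. Draw independent $\xi,\xi'\sim\mathcal N(0,I)$. Abort if $|\xi|+|\xi'|+1>L^{1/4}$. Put $\xi_0=\xi'$, and $\xi_b=\xi'+e_b$ for $1\le b\le d$.
3. For each $z\in T(\xi)$, look for numbers $z_b\in T(\xi_b)$, $0\le b\le d$, such that $z+z_b$ is within $3/L$ of $T(\xi+\xi_b)$. If all of them exist, make any such choice and record the vector $(z_1-z_0,\dots,z_d-z_0)$.
4. Take a maximal set $\mathcal A$ of recorded vectors whose pairwise distances exceed $2\zeta$. Return $\widehat K=\{x:\widehat\alpha\cdot x\le1\text{ for all }\widehat\alpha\in\mathcal A\}$.

### 5.3 Application to Standard Families

For many families, the conditioning in Definition 4.1 is automatic.

**Proposition 5.6 (Examples).** *The following statements hold, also after any invertible affine map.*

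1. *Every polytope with at most $d+k$ facets is $(k+1,d^2)$-sparse.*
2. *If $A\ge0$ has between $1$ and $k-1$ nonzero entries in each column, then $\{x\ge0:Ax\le\mathbf 1\}$ is $(k,d)$-sparse. In particular, the fractional matching polytope of every graph is $(3,d)$-sparse.*
3. *The polytope of $n\times n$ doubly stochastic matrices, $n\ge3$, is $(4,n^3)$-sparse in its affine hull.*
4. *A product of $M$ polytopes that are $(k,\kappa)$-sparse is $(k,M\kappa)$-sparse.*

The proof is in Appendix A.4.

## 6 Theoretical Properties

We first show that the moment map can be inverted, then apply the inversion to noisy data, and finally prove that the dependence on sparsity cannot be removed.

### 6.1 Stable Inversion of Moments

**Theorem 6.1 (Reconstruction from moments).** *Let $K$ satisfy A1 and be in normal position. Suppose that each moment of $U$ of order at most $6k-3$ is given within $\Delta$. Then Algorithm 1 runs in time $L^{O(k)}$. With probability at least $1-\delta/2$, its output satisfies (2) and has no more facets than $K$.*

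The proof is in Appendix A.5.

**Corollary 6.2 (Dimension-free determinacy).** *Let $K$ and $K'$ be polytopes, each having a basis in which every variable occurs in at most $k$ facet inequalities. If their uniform laws have the same moments up to order $6k-3$, then $K=K'$. For $k\ge3$, order $k-1$ does not suffice.*

The proof is in Appendix A.6.

### 6.2 Learning from Noisy Samples

**Theorem 6.3 (Known noise).** *Under A1–A3, there is an algorithm that uses*
$$\sigma^{12k}\Big(\frac{m\kappa}{\varepsilon\delta}\Big)^{O(k^2)}$$
*samples and operations. With probability at least $1-\delta$, it returns a polytope with at most $m$ facets that satisfies (2).*

The proof is in Appendix A.7. Since $m>d$, the bound includes the dependence on the dimension. For Gaussian noise, a variant of the detector also identifies the variance.

**Theorem 6.4 (Unknown variance).** *Assume A1, and let $Z\sim\mathcal N(0,s_*\Gamma)$, where $\Gamma\succeq0$ is known and nonzero and $s_*\ge0$ is unknown. Suppose that $s_*\Gamma\preceq\sigma^2\operatorname{Cov}U$ for a known $\sigma\ge1$. Then the conclusion of Theorem 6.3 holds with $(\sigma m\kappa/(\varepsilon\delta))^{O(k^5)}$ samples and operations.*

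The proof is in Appendix B.

### 6.3 Necessity of Bounded Sparsity

**Theorem 6.5 (Sample lower bound).** *Let $k\ge10$ and $r=\lfloor(k-1)/3\rfloor$. There are $c_k,\varepsilon_k>0$ with the following property. Let $d\ge3$, $\varepsilon\le\varepsilon_k$, and $Z\sim\mathcal N(0,s^2I)$ with $s\ge1$ known. There are two $(k,8d)$-sparse polytopes with at most $kd$ facets, satisfying A2 with $\sigma=O(\sqrt k\,s)$, such that any estimator achieving (2) on each of them with probability at least $2/3$ needs at least*
$$c_k\,s^{2r}(d/\varepsilon)^{2r/3}$$
*samples.*

The proof is in Appendix A.8.

### 6.4 Summary of Guarantees

For fixed $k$, sparse polytopes can be deconvolved in time polynomial in all other parameters. The required moment order is $\Theta(k)$. For known noise, the optimal exponent of $\sigma$ is also $\Theta(k)$. When $m$ and $\kappa$ are polynomial in $d$, the optimal exponent of $d/\varepsilon$ lies between $\Omega(k)$ and $O(k^2)$.

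## 7 Conclusion and Future Work

A second-order Stein operator turns the recovery of a sparse polytope into linear algebra on moments of bounded order. This yields polynomial-time learning under additive noise without independent components or separated facets.

Several questions remain. We do not know whether the exponent $O(k^2)$ can be reduced to $O(k)$, or what the optimal dependence on $\kappa$ is. Theorem 6.4 handles an unknown scale, but it does not handle the completely unknown covariance that is allowed in noisy ICA. Curved constraints and non-uniform densities are also natural next cases.

## Impact Statement

This work is theoretical. Its constants are not optimized, and the algorithm has not been evaluated empirically. Applications to unmixing would require checking the assumptions of uniformity and independent noise.

## Appendix A: Proofs

Lemmas A.1–A.3 use only A1, the inclusions $B\subseteq K\subseteq RB$, and the inequality $L\ge8\kappa dmR$. Appendix B applies them with other values of $R$ and $L$. Note that $|\ell_j|_1\le1+\sqrt d\le L$.

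### A.1 Elementary Estimates

**Lemma A.1.**

1. *If $\deg p\le n$, $|p|\le1$ and $|x|\le\rho$, then $|p(x)|$ and $|\nabla p(x)|$ are at most $(\rho+2)^n$.*
2. *For each unit $a$ there is a unit $u$ with $|C(u)|\le k$ and $a\cdot u\ge1/L$. For each $i$ there is a unit $u$ with $|C(u)|\le k$ and $\alpha_i\cdot u\ge2/L$.*
3. *For each unit $v$ and $t>0$, we have $\Pr(|v\cdot U|\le t)\le dt$.*
4. *For each unit $v$, some heavy facet satisfies $\alpha_j\cdot v\ge1/(4dR)$.*

*Proof.* (1) For a unit vector $v$, put $y_b=|x_b|+|v_b|$. The absolute values of the coefficients of $t\mapsto p(x+tv)$ sum to at most
$$\sum_\beta|p_\beta|y^\beta\le(1+|y|^2)^{n/2}\le(\rho+2)^n.$$

(2) Vectors in $K-K$ have length at most $2R$. The maximum in Definition 4.1 is at least $2$ for a unit $a$, and at least $1$ for $a=\alpha_i$. Normalize the vector given by that definition.

(3) Consider a section of $K$ orthogonal to $v$, of area $A$. The cones joining it to a maximizer and a minimizer of $v\cdot x$ on $K$ have total volume at least $2A/d$. Hence the density of $v\cdot U$ is at most $d/2$.

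(4) Apply (1) of Section 3.1 to $\Phi(x)=(v\cdot x+R)v$. This gives $1\le2dR\sum_jp_j(\alpha_j\cdot v)_+$. Light facets contribute at most $m/L\le1/(4dR)$ to the sum, so heavy facets contribute at least $1/(4dR)$. Their weights sum to at most one. ∎

### A.2 Proofs of Lemma 5.2 and Proposition 5.4

For any polynomial $f$,
$$\partial_b\operatorname{div}(fw^2u)=\partial_u\big[\partial_b(fw^2)\big].$$
The bracket is divisible by $w$, so it vanishes on each facet with $\alpha_j\cdot u\ne0$. The second identity in (1) proves Lemma 5.2.

For Proposition 5.4, fix a unit $a$ and take $u$ from Lemma A.1(2). Let $w$ be a product of exactly $k$ of the functions $\ell_j$, with repetitions allowed, that includes every $j\in C(u)$. Put $g=w^2u$. Since $Sg=0$, we have $|\widehat Sg|\le\eta|g|$, and so $g^\top Qg\le2|g|^2\le2L^{4k}$.

The homogenization of $\ell_j$ is $z-\alpha_j\cdot\xi$, so $|a\cdot g^h(z,\xi)|\ge L^{-2k-1}$. Rescaling $g$ into $\mathcal E$ gives
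$$\varphi(z,\xi)\ge L^{-4k-1}/\sqrt2>L^{-5k}.\qquad∎$$

### A.3 Proof of Theorem 5.5

Fix a facet $F_i$, a unit $u$ with $|C(u)|\le k$ and $\alpha_i\cdot u\ge2/L$, and a scale $\theta\in(0,1/L]$. Put $\tau_l=|\alpha_l-\alpha_i|$. Split $C(u)$ into the facets close to $F_i$ and the others:
$$J=\{j\in C(u):\tau_j\le\theta\},\qquad J'=C(u)\setminus J.$$
Then $i\in J$ and $|J'|\le k-1$. For $l\in J'$, define $\omega_l=\ell_l/\tau_l$ and the unit vector $n_l=(\alpha_l-\alpha_i)/\tau_l$. Let
$$W=\prod_{l\in J'}\omega_l^2.$$
We have
$$\deg(\ell_iW)\le2k-1,\qquad|\ell_iW|_1\le L(L/\theta)^{2k-2}. \tag{3}$$

**Lemma A.2 (Flux inequality).** *Let $\Phi$ be a polynomial field such that $\alpha_i\cdot\Phi(x)\ge0$, $|\Phi(x)|\le A$ and $|\operatorname{div}\Phi(x)|\le A$ for all $x\in K$. Then*
$$\int_{F_i}W\,\alpha_i\cdot\Phi\,d\nu\le L\,\big|\mathbb E[\partial_u\operatorname{div}(\ell_iW\Phi)(U)]\big|+\theta L^{2k+1}A.$$

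*Proof.* Let $f=\operatorname{div}(\ell_iW\Phi)$. For $l\in J'$, the field is divisible by $\ell_l^2$, so $f=0$ on $F_l$. By (1),
$$-\mathbb E[\partial_uf(U)]=d\sum_{j\in J}(\alpha_j\cdot u)\int_{F_j}(-f)\,d\nu. \tag{4}$$
For $j\in J$ we have $1/L\le\alpha_j\cdot u\le1$.

Let $y\in F_j$ with $j\in J$. Then $\ell_l(y)=(\alpha_j-\alpha_l)\cdot y$ for every $l$. It follows that $0\le\ell_i(y)\le R\theta$, and that
$$0\le\omega_l(y)\le R(\theta+\tau_l)/\tau_l\le2R\le L\qquad(l\in J').$$
Put $W_l=\omega_l\prod_{l'\in J'\setminus\{l\}}\omega_{l'}^2$. Both $W$ and $W_l$ lie in $[0,L^{2k-2}]$ at $y$. Since $\nabla\omega_l=-\alpha_i/\tau_l-n_l$, the product rule gives
$$-f=W\,\alpha_i\cdot\Phi+2\ell_i(\alpha_i\cdot\Phi)\sum_{l\in J'}\frac{W_l}{\tau_l}+2\ell_i\sum_{l\in J'}W_l\,n_l\cdot\Phi-\ell_iW\operatorname{div}\Phi.$$
The second term may be large, but it is nonnegative. The last two terms have total absolute value at most $R\theta(2k+1)L^{2k-2}A\le\theta L^{2k}A$. Therefore
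$$-f\ge W\,\alpha_i\cdot\Phi-\theta L^{2k}A\qquad\text{on }\textstyle\bigcup_{j\in J}F_j.$$
Substitute this into (4) and discard the nonnegative integrals of $W\alpha_i\cdot\Phi$ with $j\ne i$. ∎

**Lemma A.3 (Extrapolation).** *If $F_i$ is heavy, $p$ has nominal degree $n$, and $|\xi|\le L$, then*
$$|p^h(\alpha_i\cdot\xi,\xi)|\le L^{3n+4k}\Big(\int_{F_i}p^2W\,d\nu\Big)^{1/2}.$$

*Proof.* Call the integral $\mathcal I$. The pyramid $K_i=\operatorname{conv}(0,F_i)$ has probability $p_i\ge1/L$. For $0\ne x\in K_i$, let $y=x/(\alpha_i\cdot x)$ be its radial projection. Since $0<\alpha_i\cdot x\le1$, we have $\omega_l(y)=|n_l\cdot y|\ge|n_l\cdot x|$.

Remove from $K_i$ the points with $|n_l\cdot x|\le L^{-4}$ for some $l\in J'$. By Lemma A.1(3), they have probability at most $kdL^{-4}\le1/(4L)$. Also remove the points with $p(y)^2W(y)>4L\mathcal I$. By Markov's inequality, they have probability at most $1/(4L)$. The remaining set $E$ has probability at least $1/(2L)$, and on it
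$$p(y)^2\le4L\cdot L^{8(k-1)}\mathcal I\le L^{8k}\mathcal I.$$

The polynomial $P(x)=p^h(\alpha_i\cdot x,x)$ is homogeneous of degree $n$. On $E$ it satisfies $|P(x)|=(\alpha_i\cdot x)^n|p(y)|\le L^{4k}\sqrt{\mathcal I}$. By F3,
$$\sup_B|P|\le\sup_K|P|\le(8dL)^nL^{4k}\sqrt{\mathcal I}\le L^{2n+4k}\sqrt{\mathcal I}.$$
Homogeneity completes the proof. ∎

*Proof of Theorem 5.5.* Take $\theta=L^{-40k}$, so that $\eta=\theta^{2k}$. Let $g\in\mathcal E$. Then $|g|\le1$ and $|Sg|\le2\eta$.

Put $q=\alpha_i\cdot g$ and $\Phi=qg$, so that $\alpha_i\cdot\Phi=q^2\ge0$. By Lemma A.1(1), the quantities $|g(x)|$, $|q(x)|$ and $|\nabla q(x)|$ are at most $L^{2k}$ on $K$, and $|\operatorname{div}g(x)|\le dL^{2k}$. Lemma A.2 therefore applies with $A=L^{4k+1}$.

The polynomial $\ell_iWq$ has degree at most $4k-1$. By Definition 5.1 and Cauchy–Schwarz,
$$\big|\mathbb E[\partial_u\operatorname{div}(\ell_iWq\,g)(U)]\big|\le|\ell_iWq|\,|Sg|.$$
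Together with (3), this gives
$$\int_{F_i}q^2W\,d\nu\le2L^{2k}\theta^2+\theta L^{6k+2}\le\theta L^{8k}.$$
Lemma A.3 with $n=2k$ now yields
$$|\alpha_i\cdot g^h(\alpha_i\cdot\xi,\xi)|\le L^{14k}\sqrt\theta=L^{-6k}.$$
Choosing $a=\alpha_i/|\alpha_i|$ in Definition 5.3, we obtain $\varphi(\alpha_i\cdot\xi,\xi)\le RL^{-6k}\le\frac14L^{-5k}$. ∎

### A.4 Proof of Proposition 5.6

(1) Place the centroid at the origin. By F1, $|\alpha_j\cdot v|\le d+1$ for $v\in K-K$. Relabel the facets so that $\alpha_1,\dots,\alpha_d$ maximize the absolute determinant, and let $u_1,\dots,u_d$ be the dual basis. Cramer's rule gives $|\alpha_j\cdot u_b|\le1$ for all $j$ and $b$. Hence $\pm u_b\in K$, and $\pm2u_b\in K-K$.

Each $u_b$ is parallel to at least $d-1$ facets, so it crosses at most $k+1$. For $v\in K-K$, the expansion $v=\sum_b(\alpha_b\cdot v)u_b$ gives $a\cdot v\le d^2\max_b|a\cdot2u_b|$.

(2) Rescale the coordinates so that each column has largest entry one. Then $0,e_b\in K\subseteq[0,1]^d$. Each $e_b$ crosses at most $k$ facets, and $a\cdot v\le d\max_b|a_b|$ on $K-K$.

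(3) Let $E_{ij}$ denote the matrix units. For $i,j<n$, the matrix $u_{ij}=E_{ij}-E_{in}-E_{nj}+E_{nn}$ crosses four facets. Adding $\pm u_{ij}/n$ to the matrix with all entries $1/n$ stays in $K$, so $\pm2u_{ij}/n\in K-K$. Every $v\in K-K$ equals $\sum_{i,j<n}v_{ij}u_{ij}$ with $|v_{ij}|\le1$, which gives the claim.

(4) The maximum in Definition 4.1 is the sum of the maxima over the factors. Use a sparse direction from the factor with the largest one. ∎

### A.5 Proof of Theorem 6.1

**Step 1: The lists.** The matrix $S$ has at most $L^{4k}$ rows and $L^{2k+1}$ columns. Each entry is a moment multiplied by an integer of size at most $36k^2$. Hence $\|\widehat S-S\|_{\rm op}\le L^{3k+4}\Delta\le\eta$.

By Lemma A.1(1) in $d+1$ variables, $\varphi$ is $L^{3k}$-Lipschitz in $z$ when $|z|,|\xi|\le L$. Proposition 5.4 and Theorem 5.5 therefore give the following two properties for every $|\xi|\le L$.

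- (i) Each element of $T(\xi)$ is within $1/L$ of some $\alpha_j\cdot\xi$.
- (ii) If $F_i$ is heavy, some element of $T(\xi)$ is within $1/L$ of $\alpha_i\cdot\xi$.

All matrices and lists have size $L^{O(k)}$, which gives the running time.

**Step 2: Matching.** For facet indices $i,l,j$ and $0\le b\le d$, let
$$Y_{iljb}=(\alpha_i-\alpha_j)\cdot\xi+(\alpha_l-\alpha_j)\cdot\xi_b.$$
This is a Gaussian variable with standard deviation at least $|\alpha_i-\alpha_l|/\sqrt2$. So the inequality
$$|Y_{iljb}|\ge L^{-1/2}|\alpha_i-\alpha_l| \tag{5}$$
fails with probability at most $2L^{-1/2}$. By Markov's inequality, the algorithm aborts with probability at most $(2\sqrt d+1)L^{-1/4}$. With probability at least $1-3m^4L^{-1/4}\ge1-\delta/2$, it does not abort and (5) holds for all indices. We work on this event.

Suppose that $z$ produces a recorded vector $\widehat\alpha$, and let $i$ be any index with $|z-\alpha_i\cdot\xi|\le1/L$. Fix $b$. By (i), there are $l$ and $j$ such that $|z_b-\alpha_l\cdot\xi_b|\le1/L$ and $|z+z_b-\alpha_j\cdot(\xi+\xi_b)|\le4/L$. Thus $|Y_{iljb}|\le6/L$, and (5) gives $|\alpha_i-\alpha_l|\le6L^{-1/2}$. Since $|\xi_b|\le L^{1/4}$, we get $|z_b-\alpha_i\cdot\xi_b|\le7L^{-1/4}$. Consequently
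$$|\widehat\alpha-\alpha_i|\le14\sqrt d\,L^{-1/4}\le\zeta.$$

If $F_i$ is heavy, (ii) provides a $z$ within $1/L$ of $\alpha_i\cdot\xi$, together with numbers $z_b$ that pass the test in step 3 of the algorithm. Hence every member of $\mathcal A$ is within $\zeta$ of some $\alpha_j$, and every heavy $\alpha_i$ is within $3\zeta$ of $\mathcal A$. Two members of $\mathcal A$ cannot be within $\zeta$ of the same $\alpha_j$. So $\widehat K$ has no more facets than $K$.

**Step 3: Volume.** For $x\in K$ and $\widehat\alpha\in\mathcal A$, we have $\widehat\alpha\cdot x\le1+\zeta R$. Thus $K/(1+\zeta R)\subseteq K\cap\widehat K$, and
$$\operatorname{vol}(K\cap\widehat K)\ge(1-\varepsilon/200)\operatorname{vol}K.$$

By Lemma A.1(4), for every unit $v$ some $\widehat\alpha\in\mathcal A$ has $\widehat\alpha\cdot v\ge1/(4dR)-3\zeta\ge1/(8dR)$. So $\widehat K\subseteq8dRB$. It follows that $\max_{\widehat K}\alpha_j\cdot x$ is at most $1+24dR\zeta$ for heavy facets, and at most $8dR$ for light ones. The light facets have total weight at most $m/L\le\zeta$. By F2,
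$$\operatorname{vol}\widehat K\le(1+32dR\zeta)^d\operatorname{vol}K\le(1+\varepsilon/3)\operatorname{vol}K.$$
The two volume bounds imply (2). ∎

### A.6 Proof of Corollary 6.2

Both polytopes satisfy A1 for some common $m$ and $\kappa$. They have the same mean and covariance, so by F1 one affine map puts both in normal position. Run Algorithm 1 on their common moments with $\delta=1/2$. With positive probability its output satisfies (2) for both polytopes. Hence $\operatorname{vol}(K\triangle K')\le\varepsilon(\operatorname{vol}K+\operatorname{vol}K')$ for every $\varepsilon$, and $K=K'$.

For the second claim, rotate a centered regular $k$-gon by an angle $\psi$. A moment of order less than $k$ is a trigonometric polynomial in $\psi$ of degree less than $k$. It has period $2\pi/k$, so it is constant. ∎

### A.7 Proof of Theorem 6.3

**Step 1: Deconvolving moments.** On polynomials of degree at most $D$, define $\mathcal Cf(x)=\mathbb Ef(x+Z)$. This operator is known by A3. Since $I-\mathcal C$ lowers degrees, $\mathcal C^{-1}=\sum_{j=0}^D(I-\mathcal C)^j$. The sample mean of $(\mathcal C^{-1}f)(X)$ is an unbiased estimator of $\mathbb Ef(U)$, and the construction commutes with affine changes of coordinates.

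Consider any coordinates in which $K\subseteq RB$, and divide $U$ and $Z$ by $\sigma R$. By A2, each rescaled coordinate of $U$ and of $Z$ has $L^{2D}(\Pr)$ norm at most one. Hölder's inequality then bounds the operator norm of $I-\mathcal C$ in $|\cdot|_1$ by $2^D-1$. The norm of $\mathcal C^{-1}$ is therefore at most $2^{D^2}$. Each monomial of degree at most $D$ in the rescaled $X$ has second moment at most $4^D$.

Undoing the rescaling, each moment estimate from $N$ samples has variance at most $(\sigma R)^{2D}4^{D^2+D}/N$. Take
$$N=\Big\lceil\frac{16(d+1)^D(\sigma R)^{2D}4^{D^2+D}}{\delta\Delta^2}\Big\rceil\le\sigma^{12k}L^{O(k^2)}.$$
By Chebyshev's inequality, all moments of order at most $D$ are then within $\Delta/2$ of their true values, with probability at least $1-\delta/4$.

**Step 2: Reaching normal position.** Use $N$ samples to estimate the mean and covariance of $U$, obtaining $\widehat\mu$ and $\widehat\Sigma$. Apply the map $x\mapsto4M(x-\widehat\mu)$, where $M^\top M=\widehat\Sigma^{-1}$.

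By equivariance, we may analyze this step in coordinates where $\mathbb EU=0$ and $\operatorname{Cov}U=I$. There F1 and Step 1 apply. Moment errors of at most $\Delta$ give $|\widehat\mu|\le1/2$ and $I/4\preceq\widehat\Sigma\preceq4I$. The singular values of $4M$ then lie in $[2,8]$. So the image of $K$ contains $B$ and lies in $8(d+3/2)B\subseteq RB$.

**Step 3: Reconstruction.** Estimate the moments in the new coordinates from $N$ fresh samples. Run Algorithm 1 and map its output back. By Theorem 6.1, the total failure probability is at most $\delta/4+\delta/4+\delta/2$. The running time is $N\cdot L^{O(k)}$. ∎

### A.8 Proof of Theorem 6.5

**Step 1: Two polytopes in $\mathbb R^3$.** Let $v_j=(\cos(\pi j/r),\sin(\pi j/r))$ for $0\le j<2r$. For $x\in\mathbb R^2$, let $\rho_0(x)$ and $\rho_1(x)$ be the maxima of $v_j\cdot x$ over even and odd $j$ respectively. Put $\rho=\max(\rho_0,\rho_1)$, so that $|x|/2\le\rho(x)\le|x|$. For $0<t\le1/4$ and $b\in\{0,1\}$, define
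$$P_b=\big\{(x,y):\ \max\{\rho(x),\,t+\rho_b(x)/2\}\le y\le1\big\}.$$
Each $P_b$ has at most $3r+1\le k$ facets, contains a ball of radius $1/4$, and lies in $3B$.

The two lower boundaries agree where $\rho(x)\ge2t$, and both are at most $2t$ elsewhere. Hence $P_0\triangle P_1\subseteq5tB$. They differ near $x=0$, so by scaling $\operatorname{vol}(P_0\setminus P_1)$ is a positive multiple of $t^3$. The ratio $\gamma_t=\operatorname{vol}(P_0\setminus P_1)/\operatorname{vol}P_0$ is therefore continuous in $t$ and is $\Theta_r(t^3)$.

Rotation by $\pi/r$ about the $y$-axis exchanges $P_0$ and $P_1$, and rotation by $2\pi/r$ fixes each. As in Appendix A.6, their moments of order less than $r$ agree. Thus the difference $\lambda$ of their uniform laws is supported in $5tB$, has total mass $|\lambda|=2\gamma_t$, and annihilates polynomials of degree less than $r$.

**Step 2: The noisy laws.** We use the moment-matching bound for Gaussian convolutions, as in Wu and Yang (2020). Let $f_0,f_1$ be the noisy densities, $\phi$ the noise density, and $\mu$ the common mean. Jensen's inequality gives $f_1(x)\ge e^{-9/2}\phi(x-\mu)$. A Gaussian integral then gives
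$$\chi^2(f_0\|f_1)\le e^{9/2}\iint e^{(a-\mu)\cdot(a'-\mu)/s^2}d\lambda(a)\,d\lambda(a')
=e^{9/2}\sum_{n\ge0}\frac{\big\|\int(a-\mu)^{\otimes n}d\lambda(a)\big\|^2}{n!\,s^{2n}}.$$

Expand the tensor power into $2^n$ terms. Those with fewer than $r$ factors $a$ integrate to zero. Each other term has norm at most $3^n(5t/3)^r$ on the support of $\lambda$. Only $n\ge r$ contributes, so for an absolute constant $C$,
$$\chi^2(f_0\|f_1)\le C\gamma_t^2(2t/s)^{2r}.$$

**Step 3: Products.** Let $M=\lfloor d/3\rfloor$ and $K_b=P_b^M\times[0,1]^{d-3M}$. These polytopes have at most $kd$ facets. Each coordinate vector crosses at most $k$ facets, and $\pm e_j/2\in K_b-K_b\subseteq[-4,4]^d$. So $K_b$ is $(k,8d)$-sparse. Its covariance is block diagonal and bounded below by an absolute multiple of $I$, which gives A2 with $\sigma=O(\sqrt k\,s)$.

If $\varepsilon_k\le1/4$ is small enough, we can choose $t$ with $\gamma_t=4\varepsilon/M$. Then $t=O_r((\varepsilon/d)^{1/3})$. The two polytopes have equal volume, and
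$$\frac{\operatorname{vol}(K_0\triangle K_1)}{\operatorname{vol}K_0}=2\big(1-(1-\gamma_t)^M\big)\ge2(1-e^{-4\varepsilon})>2\varepsilon.$$
No output can satisfy (2) for both. A successful estimator using $N$ samples thus forces the two sample laws to have total variation distance at least $1/3$. By Pinsker's inequality, $\mathrm{KL}\le\chi^2$, and $M\gamma_t^2\le1$,
$$\tfrac29\le NM\chi^2(f_0\|f_1)\le CN(2t/s)^{2r}.$$
This is the claimed bound. ∎

## Appendix B: Extension to Unknown Noise Variance

We prove Theorem 6.4. The algorithm removes increasing amounts of Gaussian noise from the moments. It stops when the approximate solutions of a higher-order Stein system first span $\mathbb R^d$ at the origin. All constants in $O(\cdot)$ below are absolute.

### B.1 Coordinates and the Variance Test

Let $\widehat\mu$ and $\widehat\Sigma$ be the empirical mean and covariance of $\operatorname{poly}(d,\sigma,1/\delta)$ copies of $X$. In coordinates where $U$ is centered and isotropic, Chebyshev's inequality gives $|\widehat\mu|\le1/2$ and $I/2\preceq\widehat\Sigma\preceq4\sigma^2I$, with probability at least $1-\delta/4$. Apply $x\mapsto4\sigma M(x-\widehat\mu)$, where $M^\top M=\widehat\Sigma^{-1}$. Then $B\subseteq K\subseteq14d\sigma B$ and $\operatorname{Cov}U\succeq I$.

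In this appendix, replace $R$ by $14d\sigma$ and $L$ by $\lceil\sigma^4L\rceil$. Lemmas A.1–A.3 still apply. Normalize the transformed $\Gamma$ to have operator norm one. Then $s_*\le\sigma^2R^2\le L$.

For real $t$, define $H_t=\exp(\frac t2\sum_{a,b}\Gamma_{ab}\partial_a\partial_b)$ on polynomials. For $t\ge0$, we have $H_tf(x)=\mathbb Ef(x+\sqrt t\,\Gamma^{1/2}G)$ with $G\sim\mathcal N(0,I)$. These operators commute with derivatives and satisfy
$$H_{-t}\circ x_b\circ H_t=x_b-t(\Gamma\nabla)_b. \tag{6}$$
On polynomials of degree $O(k^2)$, and for $|t|\le L$, both $H_t$ and its derivative in $t$ have norm $L^{O(k^2)}$.

Let $n=k(2k+1)$. For $s\in[0,L]$, put
$$\mathbb E_s[f]=\mathbb E[H_{-s}f(X)]=\mathbb E[H_{s_*-s}f(U)].$$
On fields $g$ of degree at most $n$, define
$$S_sg=\Big(\mathbb E_s\big[\operatorname{div}(x^\beta\partial^\gamma g)\big]\Big)_{|\beta|\le n+2k,\ |\gamma|\le2k}.$$

Fix a target accuracy $t_0\in(0,1)$. For a sufficiently large absolute constant $C_1$, set $\theta=t_0^nL^{-C_1k^2}$ and $\eta'=\theta^{2k+1}$. Form $\widehat S_s$ from the empirical moments of $X$. Only moments of order $O(k^2)$ occur, and their coefficients are bounded by $L^{O(k^2)}$ uniformly in $s$. So $L^{O(k^2)}/\eta'^2$ fresh samples ensure, with probability at least $1-\delta/4$, that
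$$\|\widehat S_s-S_s\|_{\rm op}\le\eta'/2\qquad\text{for all }s\in[0,L].$$
Define
$$\psi(s)=\min_{|a|=1}\max\big\{|a\cdot g(0)|:\ |g|^2+\eta'^{-2}|\widehat S_sg|^2\le1\big\}.$$
Take a grid on $[0,L]$ that starts at zero and has spacing $\eta'L^{-O(k^2)}$, fine enough that $S_s$ varies by at most $\eta'/2$ on each cell. Let $\widehat s$ be the smallest grid point with $\psi(\widehat s)\ge L^{-n-2}$.

**Lemma B.1 (Variance recovery).** *The point $\widehat s$ exists and satisfies $s_*-t_0\le\widehat s\le s_*$.*

*Proof.* **Step 1: The last grid point $s\le s_*$ passes.** Given a unit $a$, choose $u$ and $w$ as in the proof of Proposition 5.4. Put $g=w^{2k+1}u$. For $|\gamma|\le2k$, the field $\partial^\gamma g$ is $u$ times a multiple of $w$. By (1), $S_{s_*}g=0$, and so $|\widehat S_sg|\le\eta'|g|$. Also $g(0)=u$ and $|g|\le L^n$. Hence $\psi(s)\ge L^{-n-1}/\sqrt2\ge L^{-n-2}$.

**Step 2: Every $s$ with $t=s_*-s\ge t_0$ fails.** Let $v$ be a unit vector with $\Gamma v=v$. By Lemma A.1(4), there is a heavy facet $F_i$ with $\alpha_i\cdot v\ge1/(4dR)$. Define $u$ and $W$ for this facet as in Appendix A.3, using the present $\theta$.

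Let $g$ be feasible in the definition of $\psi(s)$. Then $|g|\le1$ and $|S_sg|\le2\eta'$. Put $q=\alpha_i\cdot g$ and $\Phi=H_t(qg)$. Since $t>0$, we have $\alpha_i\cdot\Phi=H_t(q^2)\ge0$. So Lemma A.2 applies with $A=L^{O(k^2)}$. Moreover,
$$\mathbb E[\partial_u\operatorname{div}(\ell_iW\Phi)(U)]=\mathbb E_s[\operatorname{div}\mathcal D(qg)],\qquad\mathcal D=\partial_u\circ H_{-t}\circ(\ell_iW)\circ H_t.$$

By (3) and (6), $\mathcal D$ is a scalar differential operator of order at most $2k$. Its coefficients are polynomials of degree at most $2k-1$, with total norm at most $\theta^{-2k}L^{O(k)}$. The Leibniz rule gives $\mathcal D(qg)=\sum_{|\gamma|\le2k}f_\gamma\,\partial^\gamma g$, where $\deg f_\gamma\le n+2k$ and $\sum_\gamma|f_\gamma|\le\theta^{-2k}L^{O(k^2)}$. The displayed expectation is therefore at most $\theta^{-2k}L^{O(k^2)}|S_sg|$ in absolute value. Lemma A.2 yields
$$\int_{F_i}W\,H_t(q^2)\,d\nu\le\theta L^{O(k^2)}. \tag{7}$$

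Let $y=v/(\alpha_i\cdot v)$, so that $\alpha_i\cdot y=1$ and $|y|\le L$. Put $p(x)=q(x-y)$. Every polynomial $f$ of degree at most $n$ satisfies
$$f(z)^2\le\big((d+1)(|z|+n)\big)^{2n}\,\mathbb Ef(G)^2.$$
This follows from the Hermite expansion, Cauchy–Schwarz, and the bound $|\mathrm{He}_j(x)|\le(|x|+j)^j$. Apply it to $f(z)=q(x+\sqrt t\,\Gamma^{1/2}z)$ at $z=-y/\sqrt t$. Since $\Gamma^{1/2}y=y$, we obtain
$$p(x)^2\le L^{O(k^2)}t_0^{-n}H_t(q^2)(x)\qquad\text{for all }x.$$

Combining this with (7) and Lemma A.3 at $\xi=y$ gives
$$|\alpha_i\cdot g(0)|=|p^h(1,y)|\le L^{O(k^2)}t_0^{-n/2}\sqrt\theta.$$
The implied constant does not depend on $C_1$, and $|\alpha_i|\ge1/R$. For $C_1$ large enough, it follows that $\psi(s)<L^{-n-2}$. ∎

### B.2 Proof of Theorem 6.4

Run the learner of Theorem 6.3 on fresh samples, with failure probability $\delta/2$, using the moments of $\mathcal N(0,\widehat s\,\Gamma)$ as the noise moments. Both the true and the assumed noise satisfy A2 with level $\sigma\sqrt{2D}$. The variance bound in Appendix A.7 is therefore unchanged.

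The moment estimators now have expectations $\mathbb E(U+Z')^\beta$, where $Z'$ is an independent centered Gaussian vector. By Lemma B.1,
$$\operatorname{Cov}Z'=(s_*-\widehat s)\Gamma\preceq t_0\operatorname{Cov}U.$$
This inequality is affine invariant. In any coordinates with $K\subseteq14dB$, expanding $(U+Z')^\beta$ and applying Hölder's inequality bounds the bias by $L^{O(k)}\sqrt{t_0}$.

Take $t_0=L^{-C_2k^2}$ for a sufficiently large absolute constant $C_2$. The bias is then at most half the moment tolerance of the learner. Its sampling error is at most the other half, so Steps 2 and 3 of Appendix A.7 apply. The total failure probability is at most $\delta$.

Finally, $1/\theta=L^{O(k^4)}$ and $1/\eta'=L^{O(k^5)}$. The sample size, the grid size and the running time are all $L^{O(k^5)}$. ∎
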